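\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Mn}{M$^{\natural}$}
\newcommand{\MnEXC}{\textup{(M$^{\natural}$-EXC)}}
\newcommand{\MEXC}{\textup{(M-EXC)}}

\title{An Elementary Proof of the Stronger Multiple Exchange Property
for M$^{\natural}$-concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Murota proved that \Mn-concave set functions admit multiple exchanges
in which the subset received is no larger than the subset given away.
His proofs rest on the Fenchel-type duality theorem and on the
submodularity of conjugate functions. This paper derives the theorem from
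the defining exchange axiom alone, by a short induction on the size of the
exchanged subset. In place of duality, the proof uses the fact that a finite
graph of minimum degree at least two contains a cycle.
\end{abstract}

\section{Introduction}
\label{SCintro}

\Mn-concave set functions \cite{Mbook,MS99} generalize the valuated
matroids of Dress and Wenzel \cite{DW92}, and they describe the
gross substitutes valuations of mathematical economics \cite{FY03}.
Their defining axiom lets us move any one element of $X \setminus Y$ from
$X$ to $Y$, in return for at most one element of $Y \setminus X$, without
lowering $f(X)+f(Y)$.

Murota \cite{Mmult} showed that a whole subset $I \subseteq X \setminus Y$
can be moved in this way, in return for some $J \subseteq Y \setminus X$.
This extends the theorem of Brylawski \cite{Bry73}, Greene \cite{Gre73} and
Woodall \cite{Woo74} on matroid bases. In \cite{Mstrong} he added the bound
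$|J| \leq |I|$ and gave two proofs. The first uses the Fenchel-type duality
theorem, the submodularity of conjugate functions, and a comparison between
the conjugates of $f$ and of its truncation. The second reduces the claim to
valuated matroids and quotes \cite{Mmult}, where duality and submodularity
are again the tools. The later survey \cite{Msurvey}, which treats the other
exchange properties by elementary means, also relies on duality for this one.

Our aim is to prove the theorem of \cite{Mstrong} using single exchanges
only. The proof involves no conjugate functions, prices or min-max theorems,
and it takes no result from the literature as given. Its new part is the
treatment of valuated matroids in Section~\ref{SCvalmat}.
Section~\ref{SCresult} states the theorem, and Section~\ref{SCgeneral}
completes the proof with a shortened form of the reduction in
\cite[Section 4]{Mstrong}.

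\section{Results}
\label{SCresult}

Throughout, $N=\{1,\ldots,n\}$ and $f: 2^{N} \to \RR \cup \{-\infty\}$
is a function for which $\dom f = \{ Z \mid f(Z) > -\infty \}$ is nonempty.
We abbreviate $Z \cup \{i\}$ and $Z \setminus \{i\}$ to $Z+i$ and $Z-i$.
The symbol $0$ stands for ``no element,'' so that $Z+0=Z-0=Z$.
The characteristic vector of $Z$ is $\chi_{Z}$, and $\chi_{i}=\chi_{\{i\}}$.

The function $f$ is \emph{\Mn-concave} if it satisfies the following axiom.
\begin{quote}
\textbf{(M$^{\natural}$-EXC)} \
Whenever $X, Y \in \dom f$ and $i \in X \setminus Y$,
some $j \in (Y \setminus X) \cup \{0\}$ satisfies
\begin{equation} \label{single}
 f(X) + f(Y) \leq f(X-i+j) + f(Y+i-j).
\end{equation}
\end{quote}
The same axiom with $j=0$ disallowed is denoted by \MEXC, and a function
satisfying it is a \emph{valuated matroid}. In both cases the two sets on the
right of \eqref{single} lie in $\dom f$, because the left side is finite.

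\begin{theorem}[Murota {\cite[Theorem 2]{Mstrong}}] \label{THmain}
Let $f$ be \Mn-concave, let $X, Y \subseteq N$, and let
$I \subseteq X \setminus Y$. Then some $J \subseteq Y \setminus X$ with
$|J| \leq |I|$ satisfies
\begin{equation} \label{multi}
 f(X) + f(Y) \leq f((X \setminus I) \cup J) + f((Y \setminus J) \cup I).
\end{equation}
\end{theorem}

The proof occupies Sections \ref{SCvalmat} and \ref{SCgeneral}.
We assume there that $X, Y \in \dom f$, as otherwise $J=\emptyset$ will do.
The case $|I|=1$ of the conclusion is \MnEXC\ itself, so the property in
Theorem~\ref{THmain} characterizes \Mn-concavity.

\section{Proof for valuated matroids}
\label{SCvalmat}

Let $f$ satisfy \MEXC. We show that, for all $X, Y \in \dom f$ and
$I \subseteq X \setminus Y$, some $J \subseteq Y \setminus X$ satisfies
\eqref{multi}. The size of $J$ plays no role until Section~\ref{SCgeneral}.
Section~\ref{SCinduction} reduces the claim to an inequality for four sets,
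which is proved in Section~\ref{SCfour}.

\subsection{Induction on the exchanged subset}
\label{SCinduction}

The pairs $((X \setminus I) \cup J,\ (Y \setminus J) \cup I)$ with
$J \subseteq Y \setminus X$ are exactly the pairs $(A,B)$ of subsets of $N$
such that
\begin{equation} \label{pair}
 A \cap X = X \setminus I, \qquad \chi_{A}+\chi_{B} = \chi_{X}+\chi_{Y}.
\end{equation}
Let $\mu(I)$ be the maximum of $f(A)+f(B)$ over these pairs. We prove
$\mu(I) \geq f(X)+f(Y)$ by induction on $|I|$, for all $X, Y \in \dom f$ at
once. For $I=\emptyset$, take $(A,B)=(X,Y)$.

Now fix $i \in I$. A \emph{quadruple} with \emph{label}
$j \in Y \setminus X$ is a tuple $(A,B,A',B')$ of subsets of $N$ such that
\begin{align}
 A \cap X &= X \setminus I, &
 \chi_{A}+\chi_{B} &= \chi_{X}+\chi_{Y} - \chi_{i} + \chi_{j},
 \label{quad1} \\
 A' \cap X &= X \setminus (I-i), &
 \chi_{A'}+\chi_{B'} &= \chi_{X}+\chi_{Y} + \chi_{i} - \chi_{j}.
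 \label{quad2}
\end{align}
Its \emph{value} is $f(A)+f(B)+f(A')+f(B')$.

\begin{lemma} \label{LMfour}
Every quadruple has value at most $\mu(I)+\mu(I-i)$.
\end{lemma}

Granting the lemma, we finish the induction. By the induction hypothesis
$\mu(I-i)$ is finite; let $(Z,B)$ be a pair attaining it.
Since $i \in Z \setminus Y$, \MEXC\ gives
$j \in Y \setminus Z \subseteq Y \setminus X$ such that $A=Z-i+j$ satisfies
\[
 f(Z)+f(Y) \leq f(A)+f(Y+i-j).
\]
The induction hypothesis for $(X,\ Y+i-j,\ I-i)$ gives a pair $(A',B')$
satisfying \eqref{quad2} and
\[
 f(X)+f(Y+i-j) \leq f(A')+f(B').
\]
The pair $(A,B)$ satisfies \eqref{quad1}, so $(A,B,A',B')$ is a quadruple.
Adding the two inequalities and using $\mu(I-i)=f(Z)+f(B)$, we get
\[
 f(X)+f(Y)+\mu(I-i) \ \leq\ f(A)+f(B)+f(A')+f(B') \ \leq\ \mu(I)+\mu(I-i).
\]
Cancelling $\mu(I-i)$ leaves $f(X)+f(Y) \leq \mu(I)$.

\subsection{The inequality for four sets}
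\label{SCfour}

\begin{proof}[Proof of Lemma~\ref{LMfour}]
Suppose that the maximum value of a quadruple, over all labels, exceeds
$\mu(I)+\mu(I-i)$; in particular, it is finite. To break ties, put
$\pi(Z)=\sum_{e \in Z} 2^{e}$. Call a quadruple \emph{optimal} if it has
maximum value and, subject to this, maximum $\pi(A)+\pi(A')$.
Let $G$ be the simple bipartite graph whose edges are the pairs $(A,B)$ that
begin an optimal quadruple. Its left vertices are the sets $A$ occurring in
these pairs, and its right vertices are the sets $B$.
Each edge has a label $j$, determined by \eqref{quad1}.

\medskip\noindent
(a) \emph{Distinct edges have distinct labels.}
Once $j$ is fixed, $(A,B)$ and $(A',B')$ are constrained independently of
each other. Hence an edge with label $j$ maximizes $f(A)+f(B)$, and then
$\pi(A)$, over the solutions of \eqref{quad1}. As $\pi$ is injective, this
determines $A$, and then \eqref{quad1} determines $B$.

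\medskip\noindent
(b) \emph{Every vertex has degree at least two.}
Let $(A,B,A',B')$ be optimal with label $j$. By \eqref{quad1} and
\eqref{quad2}, the element $j$ lies in both $A$ and $B$ and in neither $A'$
nor $B'$, and the sets $A' \setminus A$ and $B' \setminus B$ are contained in
$(Y \setminus X)+i$. Applying \MEXC\ to $(A,A',j)$, and separately to
$(B,B',j)$, we obtain two tuples
\begin{align*}
 &(A-j+k,\ B,\ A'+j-k,\ B') && \text{for some } k \in A' \setminus A, \\
 &(A,\ B-j+k,\ A',\ B'+j-k) && \text{for some } k \in B' \setminus B,
\end{align*}
each with a sum of $f$-values at least that of $(A,B,A',B')$.
Consider either tuple. If $k=i$, then one of its two halves satisfies
\eqref{pair} for $I$ and the other satisfies \eqref{pair} for $I-i$.
The sum is then at most $\mu(I)+\mu(I-i)$, contrary to our supposition.
So $k \in Y \setminus X$, and the tuple is a quadruple with label $k$.
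It is optimal, because the exchange does not alter $\pi(A)+\pi(A')$.
Thus the first tuple gives a second edge at $B$, and the other gives a second
edge at $A$.

\medskip
By (b), $G$ contains a cycle, which has even length. Sum the vectors
$\chi_{A}+\chi_{B}$ over its edges $(A,B)$ with alternating signs.
The result is zero, since each vertex of the cycle is counted once with each
sign. By \eqref{quad1}, the result is also the alternating sum of the vectors
$\chi_{j}$ over the labels of these edges, which is nonzero by (a).
This is a contradiction.
\end{proof}

\begin{remark}
Lemma~\ref{LMfour} can be viewed as a special case of the known theorem that
convolution preserves M-concavity (see \cite{Mbook}, and \cite{KMT07} for an
extension to jump systems), with the two occurrences of $i$ treated as
different elements. The proof above does not use that theorem. Its two
devices, lexicographic tie-breaking and an alternating sum around a cycle,
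are familiar from the theory of transportation problems.
\end{remark}

\section{Proof of Theorem~\ref{THmain} in general}
\label{SCgeneral}

Let $f$ be \Mn-concave, $X, Y \in \dom f$, and $I \subseteq X \setminus Y$.
Following \cite[Section 4]{Mstrong}, we equalize cardinalities with dummy
elements. Add a set $S$ of new elements to the smaller of $X$ and $Y$, so
that the resulting sets $\hat X$ and $\hat Y$ both have size
$r=\max(|X|,|Y|)$. The function $Z \mapsto f(Z \cap N)$ on the subsets of
$N \cup S$ satisfies \MnEXC: for $i \in N$ use the axiom for $f$, and for
$i \in S$ take $j=0$. Let $\hat f$ agree with this function on the sets of
size $r$ and be $-\infty$ elsewhere. By Lemma~\ref{LMequal} below, $\hat f$
is a valuated matroid.

Section~\ref{SCvalmat} now provides
$\hat J \subseteq \hat Y \setminus \hat X$ with
\[
 f(X)+f(Y) = \hat f(\hat X)+\hat f(\hat Y) \leq
 \hat f((\hat X \setminus I) \cup \hat J)
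 + \hat f((\hat Y \setminus \hat J) \cup I).
\]
The right side is finite, which forces $|\hat J|=|I|$.
Hence $J=\hat J \cap N \subseteq Y \setminus X$ satisfies \eqref{multi} and
$|J| \leq |I|$, as Theorem~\ref{THmain} requires.

It remains to prove Lemma~\ref{LMequal}. This lemma and
Lemma~\ref{LMunequal} are standard facts due to Murota and Shioura
\cite{MS99}, and we include short proofs so that nothing is assumed beyond the
axiom. The proof of Lemma~\ref{LMunequal} condenses an argument of
\cite{MS18}, presented for set functions in \cite[Lemma 3.3]{Msurvey}.

\begin{lemma} \label{LMequal}
Let $f$ be \Mn-concave, let $X, Y \in \dom f$ with $|X|=|Y|$, and let
$i \in X \setminus Y$. Then \eqref{single} holds for some
$j \in Y \setminus X$.
\end{lemma}

\begin{proof}
By \MnEXC, we are done unless
\[
 f(X)+f(Y) \leq f(X-i)+f(Y+i).
\]
In that case Lemma~\ref{LMunequal} below, applied to $(X-i,\,Y)$, gives
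$j \in Y \setminus X$ with
\[
 f(X-i)+f(Y) \leq f(X-i+j)+f(Y-j).
\]
Since $Y-j \subseteq Y+i$, \MnEXC\ for $(Y+i,\,Y-j,\,i)$ reads
\[
 f(Y+i)+f(Y-j) \leq f(Y)+f(Y+i-j).
\]
All terms are finite, and the three inequalities add up to \eqref{single}.
\end{proof}

\begin{lemma} \label{LMunequal}
Let $f$ be \Mn-concave and let $X, Y \in \dom f$ with $|X|<|Y|$.
Then $f(X)+f(Y) \leq f(X+j)+f(Y-j)$ for some $j \in Y \setminus X$.
\end{lemma}

\begin{proof}
We use induction on $|X \setminus Y|$. If $X \subseteq Y$, apply \MnEXC\ to
$(Y,X,j)$ for any $j \in Y \setminus X$. Otherwise fix $i \in X \setminus Y$,
and put $Y_{k}=Y+i-k$ for $k \in (Y \setminus X) \cup \{0\}$.
By \MnEXC, $Y_{k} \in \dom f$ for some $k$. Among such $k$, choose one
minimizing $f(Y-k)-f(Y_{k})$, the value $-\infty$ being allowed.
Since $|X|<|Y_{k}|$ and $|X \setminus Y_{k}|<|X \setminus Y|$, the induction
hypothesis gives $j \in Y_{k} \setminus X \subseteq Y \setminus X$ with
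\[
 f(X)+f(Y_{k}) \leq f(X+j)+f(Y_{k}-j).
\]
The only element of $Y_{k}-j$ outside $Y$ is $i$, so \MnEXC\ for
$(Y,\,Y_{k}-j,\,j)$ yields
\begin{align*}
 f(Y)+f(Y_{k}-j)
 &\leq \max\{\, f(Y-j)+f(Y_{k}),\ f(Y_{j})+f(Y-k) \,\} \\
 &= f(Y-j)+f(Y_{k}).
\end{align*}
The equality is trivial if $Y_{j} \notin \dom f$, and otherwise follows from
the choice of $k$. Add the two inequalities and cancel the finite terms
$f(Y_{k})$ and $f(Y_{k}-j)$.
\end{proof}

\end{document}
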